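\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1:} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\title{\textbf{Truthful sharing in a hierarchical venture when needs are private}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $m\ge2$ risk-neutral agents must decide whether to run a joint venture, under which of finitely many hierarchies, and how to share its revenue. Each agent privately knows his need under each hierarchy. We characterize, up to null sets, all measurable random mechanisms that are strategy-proof, balance the budget and cover needs in expectation. The result holds on a class of domains that includes the unrestricted one, and the one in which needs are positive and jointly affordable. Each such mechanism is obtained by an explicit formula from a single potential, which is convex and homogeneous of degree $m$ in the surplus and solves Hamel's equations from Hilbert's fourth problem. With one hierarchy, only lotteries over need-blind allocations, subject to veto, remain. With several, the family is richer, and never running an inferior hierarchy forces equal division of the surplus.
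\end{abstract}

\newpage

\section{Introduction}

The members of a joint venture usually know more about their own needs than anyone else does. A rule that covers needs before sharing the rest must therefore rely on what they report. In this paper, we ask which ways of sharing remain available once those reports have to be truthful.

Our starting point is Arribillaga et al.\ (2026), who add needs to the model of revenue sharing in hierarchies of Hougaard et al.\ (2017). They adjust a rule by paying needs first and applying it to net revenues, and they characterize the resulting geometric and serial rules. Needs are observable in their analysis. Otherwise, these rules invite exaggeration: if the lowest-ranked agent keeps a share $\lambda<1$ of his net revenue, he gains $1-\lambda$ for each unit he adds to his need. The group can deter this by letting reports affect the chance that the venture takes place, or the hierarchy under which it does. We allow for both. Each agent reports a need for each candidate hierarchy, and a \textit{mechanism} selects a lottery over the hierarchies and inaction, together with payments that exhaust the revenue. Agents are risk neutral, and every candidate hierarchy involves all of them. We impose two axioms, \textit{needs lower bound} and \textit{strategy-proofness}.

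Our main result (Theorem \ref{main}) describes all the measurable mechanisms that satisfy them, up to null sets, for any number of agents and hierarchies. It applies to unrestricted needs, to positive needs that revenues jointly cover, and to the other domains specified in Section 2. Such a mechanism is determined by what it does when the venture barely breaks even under every hierarchy. That behavior is recorded by a \textit{potential}, which is convex in the surplus, is homogeneous of degree equal to the number of agents, and satisfies a linear symmetry condition. The mechanism is recovered by averaging the potential over all the ways to divide the surplus. Conversely, each potential yields a mechanism satisfying the axioms, provided that the probabilities it prescribes are feasible.

We then study two focal cases. With a single hierarchy, a mechanism can only draw an allocation without looking at needs, and cancel the venture if some need is left uncovered (Theorem \ref{single}). Thus, the truthful way to adjust for needs is to condition on them. With several hierarchies, suppose that the venture is never run under an inferior one. Then the surplus must be divided equally, and the probability of running must be proportional to a specific power of it (Theorem \ref{equal}). No impartiality axiom is involved. The characterization also shows that fixed unequal shares of the surplus are never sustainable, which separates the serial shares from the geometric ones.

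The closest earlier work belongs to the literature on dominant-strategy trade. Hagerty and Rogerson (1987) show, under regularity conditions, that a buyer and a seller of one good can only use random posted prices; see \v{C}opi\v{c} and Ponsat\'{\i} (2016) for a more general treatment. That is the case of two agents and one hierarchy here, for which we claim no novelty. Kuzmics and Steg (2017) study deterministic mechanisms for one public project and many agents. For richer sets of outcomes, the characterizations we know of also concern deterministic mechanisms (e.g., Roberts, 1979; Barber\`a and Jackson, 1995; Gerstgrasser et al., 2019; Nath and Sandholm, 2019). To our knowledge, Theorem \ref{main} is the first to cover random, balanced and voluntary mechanisms with any number of agents and of alternatives. The answer is not the one that the one-dimensional case suggests: lotteries over posted terms do not exhaust the family, and they can lose a factor as large as the number of hierarchies (Proposition \ref{loss}).\footnote{A separate literature, following Myerson and Satterthwaite (1983), weakens strategy-proofness to Bayesian incentive compatibility and bounds the loss of surplus (e.g., Deng et al., 2022; Liu et al., 2026; Bergemann et al., 2026). We use no prior.}

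Two of our ingredients are classical. Differentiating the budget identity once with respect to each agent's type is an idea from the study of balanced Groves schemes (e.g., Laffont and Maskin, 1980). And the symmetry condition on potentials is the system of equations by which Hamel (1903) described the geometries whose shortest paths are straight lines.

Section 2 sets out the model. Section 3 contains the characterization and the two focal cases. Section 4 deals with premiums for rank, with the surplus that truthfulness destroys, and with two agents.

\section{The model}

Let $M=\{1,\dots,m\}$, with $m\ge2$, be a set of \textbf{agents}. Let $A$ be a non-empty finite set of \textbf{hierarchies}, each of them a way to arrange all the agents in $M$ (for instance, a linear order or a tree). Under $a\in A$, the venture yields a publicly known \textbf{revenue} $R_a>0$, and agent $i$ has a privately known \textbf{need} $z_{ia}$, which is the payment that just compensates him for taking part. If the venture is not run, there are neither revenues nor needs. We write $R=(R_a)_{a\in A}$, $z_i=(z_{ia})_{a\in A}$ and $z=(z_i)_{i\in M}$. The vector of \textbf{surpluses} is
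\[
s(z)=R-\sum_{i\in M}z_i\in\R^A.
\]

A \textbf{plan} is a list $x=(x_i)_{i\in M}$ of vectors in $\R^A$ with $\sum_ix_i=R$. It divides the revenue of each hierarchy without reference to needs, as the rules of Hougaard et al.\ (2017) do. A plan can also be read as a profile of needs at which every hierarchy breaks even. For $\alpha\in\R^M$ and $s\in\R^A$, let $\alpha s$ denote the list $(\alpha_is)_{i\in M}$, and let $e_i$ be the $i$-th unit vector of $\R^M$. If $\alpha$ lies in the unit simplex, then $z+\alpha s(z)$ is the plan that pays needs and divides each surplus in the proportions $\alpha$.

Fix a non-empty convex set $X$, open in the affine space of plans, and let $C$ be either $\R^A$ or $\R^A_{++}$. The \textbf{domain} of profiles is the convex set
\[
\Z=\{z:\ s(z)\in C\cup\{0\}\text{ and }z+e_is(z)\in X\text{ for each }i\in M\}.
\]
Its subset $\Z^\circ=\{z\in\Z:s(z)\in C\}$ is open and has full measure in $\Z$. Two cases are of special interest.
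\begin{itemize}
\item If $X$ contains all plans and $C=\R^A$, we obtain the \textbf{unrestricted domain}. A negative need then means that the agent enjoys his position.
\item If $X$ consists of the strictly positive plans and $C=\R^A_{++}$, we obtain the \textbf{affordable domain} $\Z^\star$. Needs are positive, and either each hierarchy leaves a positive surplus or all of them break even. This is our counterpart of the domain $\Z^\star$ of Arribillaga et al.\ (2026).
\end{itemize}

Let $\Delta=\{q\in\R^A_+:\sum_aq_a\le1\}$. A \textbf{mechanism} is a Lebesgue measurable mapping that gives, for each $z\in\Z$, probabilities $q(z)\in\Delta$ of running the hierarchies and expected payments $y(z)\in\R^M$ that satisfy \textbf{balance}, i.e., $\sum_iy_i(z)=R\cdot q(z)$. The \textbf{gain} of agent $i$ is $u_i(z)=y_i(z)-z_i\cdot q(z)$. We describe a mechanism by the pair $(q,u)$, so that balance reads
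\begin{equation}\label{bal}
\sum_{i\in M}u_i(z)=s(z)\cdot q(z).
\end{equation}

Our first axiom says that expected payments cover expected needs. Formally,

\bigskip\noindent\textbf{Needs Lower Bound}: For each $z\in\Z$ and each $i\in M$, $u_i(z)\ge0$.\bigskip

On $\Z^\star$, nothing would change if balance and the lower bound were required in every realization. When $a$ is drawn, one can pay agent $i$ his need $z_{ia}$ plus the fraction $u_i(z)/\sum_ju_j(z)$ of $s_a(z)$ (the fraction $1/m$ if all gains are zero).

The second axiom says that no agent benefits from misreporting, whatever the others report. Formally,\footnote{The axiom only compares profiles within $\Z$, which need not be a Cartesian product. Our necessary conditions thus also apply, on $\Z$, to mechanisms defined on any larger domain.}

\bigskip\noindent\textbf{Strategy-proofness}: For each $i\in M$ and each pair $z,z'\in\Z$ with $z_{-i}=z'_{-i}$,
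\[
u_i(z)\ge u_i(z')-(z_i-z_i')\cdot q(z').
\]

Equivalently, $u_i$ is convex in $z_i$, with $-q$ as a subgradient. In particular, $u_i$ is Lipschitz in $z_i$, and
\begin{equation}\label{env}
\frac{\partial u_i}{\partial z_{ia}}=-q_a\quad\text{on }\Z^\circ.
\end{equation}
As mechanisms may be discontinuous, derivatives are understood throughout in the sense of distributions. We use only the elementary part of that theory (e.g., H\"ormander, 1990). Functions on $X$ are identified with distributions by means of Lebesgue measure in the coordinates $x_1,\dots,x_{m-1}$.

\section{The main results}

\subsection{Potential mechanisms}

We now construct a family of mechanisms from an object $F(x,s)$ that depends on a plan and on a vector of surpluses. The reader may think of a non-negative function. In order to include discontinuous mechanisms, we let it be a measure in $x$.

Formally, for each $s\in C$, let $F(\cdot,s)$ be a non-negative measure on $X$ that is finite on compact sets. Subscripts on $F$ denote derivatives in $s$, so that $F_a=\partial F/\partial s_a$. For $\theta\in\R^M$ with $\sum_i\theta_i=0$, let $\partial_{\theta,a}=\sum_i\theta_i\,\partial/\partial x_{ia}$, the derivative along a transfer among the agents under hierarchy $a$. We call $F$ a \textbf{potential} if the following hold:
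\begin{enumerate}[(P1)]
\item $F(\cdot,\tau s)=\tau^mF(\cdot,s)$ for each $s\in C$ and each $\tau>0$.
\item $s\mapsto\int\rho(x)F(dx,s)$ is convex for each test function $\rho\ge0$ on $X$.
\item $\partial_{\theta,a}F_b=\partial_{\theta,b}F_a$ for each such $\theta$ and each pair $a,b\in A$.
\end{enumerate}
By (P2), $F$ is weakly continuous in $s$. Hence it is a distribution on $X\times C$, and (P3) is meaningful.

Let $\E$ denote expectation over a vector $\alpha$ drawn uniformly from the unit simplex of $\R^M$. The pair \textbf{generated} by $F$ is defined on $\Z^\circ$ by
\begin{equation}\label{rep}
u_i(z)=m\,\E\big[\alpha_iF\big(z+\alpha s(z),s(z)\big)\big],\qquad
q_a(z)=\E\big[F_a\big(z+\alpha s(z),s(z)\big)\big].
\end{equation}
For each $\alpha$, the map $z\mapsto(z+\alpha s(z),s(z))$ is an affine isomorphism that sends $\Z^\circ$ into $X\times C$. Thus, \eqref{rep} defines distributions. We say that $F$ is \textbf{feasible} if $q$ is a function with values in $\Delta$.\footnote{By \eqref{rec} below, a feasible potential is non-decreasing in $s$. Conversely, on $\Z^\star$, a non-decreasing potential such that $F(\cdot,\mathbf 1)$ has a bounded density becomes feasible when multiplied by a small constant. Indeed, $0\le\sum_aF_a(\cdot,s)\le F(\cdot,s+\mathbf 1)\le(1+\max_as_a)^mF(\cdot,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$.}

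\bigskip\noindent\textbf{Example 1:} A \textbf{proposal} is a non-zero lottery $\ell\in\Delta$ together with payments $p\in\R^M$ that add up to $R\cdot\ell$. It is carried out if $p_i\ge z_i\cdot\ell$ for each $i$, and otherwise nothing happens. This mechanism is generated by
\[
F(x,s)=\frac{\max\{s\cdot\ell,0\}^m}{m!}\prod_{i<m}\delta(x_i\cdot\ell-p_i),
\]
where $\delta$ is the Dirac measure.

\bigskip\noindent\textbf{Example 2:} Each non-negative convex function $\Phi(s)$ that is homogeneous of degree $m$ is a potential. It generates $q=\nabla\Phi(s)$ and the equal gains $u_i=\Phi(s)$. More generally, let
\[
F(x,s)=\Phi(s)+(x_m-x_1)\cdot\nabla\Psi(s),
\]
with $\Psi$ homogeneous of degree $m+1$ and smooth away from the origin. Then (P1) and (P3) hold, and \eqref{rep} gives $u_m-u_1=2\Psi(s)$. On $\Z^\star$, we obtain a feasible potential by taking $\Phi(s)=c\|s\|^m+c(\sum_as_a)^m$ and $\Psi(s)=c\varepsilon\|s\|^{m+1}$, with the Euclidean norm and small $c,\varepsilon>0$.

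\bigskip
The next result says that this construction yields all the mechanisms that satisfy our axioms.

\begin{theorem}\label{main}
Let $\Z$ be any domain as in Section 2.
\begin{enumerate}[(i)]
\item The pair generated by a feasible potential coincides almost everywhere with a mechanism that satisfies needs lower bound and strategy-proofness.
\item Each mechanism that satisfies needs lower bound and strategy-proofness coincides almost everywhere with the pair generated by a feasible potential.
\item That potential is unique. For each $i\in M$ and each $a\in A$, as distributions on $X\times C$,
\begin{equation}\label{rec}
F(x,s)=\lim_{\tau\downarrow0}\frac{u_i(x-\tau e_1s)}{\tau^m},\qquad
F_a(x,s)=\lim_{\tau\downarrow0}\frac{q_a(x-\tau e_1s)}{\tau^{m-1}}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses the following lemma, which shows that the convexity of $F$ takes care of the incentives of all agents at once. Let $\E_i$ denote expectation over $\alpha$ drawn uniformly from the face $\alpha_i=0$ of the simplex.

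\begin{lemma}\label{calc}
The pair generated by a potential satisfies $u\ge0$, \eqref{bal} and \eqref{env}. Moreover,
\begin{equation}\label{hess}
\frac{\partial^2u_i}{\partial z_{ia}\partial z_{ib}}=\E_i\big[F_{ab}\big(z+\alpha s(z),s(z)\big)\big].
\end{equation}
\end{lemma}

\begin{proof}
As $F\ge0$, we have $u\ge0$. By (P1), Euler's identities hold:
\[
\sum_cs_cF_c=mF,\qquad \sum_cs_cF_{bc}=(m-1)F_b.
\]
The first one gives \eqref{bal}. Applying $\partial_{\theta,a}$ to both and using (P3),
\begin{equation}\label{swap}
m\,\partial_{\theta,a}F=\sum_cs_c\,\partial_{\theta,c}F_a,\qquad
(m-1)\,\partial_{\theta,a}F_b=\sum_cs_c\,\partial_{\theta,c}F_{ab}.
\end{equation}

For a distribution $G$ on $X\times C$, let $G^\alpha(z)=G(z+\alpha s(z),s(z))$. This is a distribution on $\Z^\circ$ that depends smoothly on $\alpha$. Fix $i$, and write $\alpha=te_i+(1-t)\alpha'$ with $\alpha'_i=0$. Under $\E$, the vector $\alpha'$ is uniform on that face, and $t=\alpha_i$ is independent of it, with density $(m-1)(1-t)^{m-2}$ on $[0,1]$. With $\theta=e_i-\alpha$, the chain rule gives
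\[
\frac{\partial G^\alpha}{\partial z_{ia}}=\Big(\partial_{\theta,a}G-\frac{\partial G}{\partial s_a}\Big)^\alpha,\qquad
(1-t)\frac{\partial G^\alpha}{\partial t}=\Big(\sum_cs_c\,\partial_{\theta,c}G\Big)^\alpha.
\]
Together with \eqref{swap}, this yields
\begin{equation}\label{chain}
\frac{\partial F^\alpha}{\partial z_{ia}}=\frac{1-t}{m}\frac{\partial F_a^\alpha}{\partial t}-F_a^\alpha,\qquad
\frac{\partial F_b^\alpha}{\partial z_{ia}}=\frac{1-t}{m-1}\frac{\partial F_{ab}^\alpha}{\partial t}-F_{ab}^\alpha.
\end{equation}
Integration by parts in $t$ shows that
\[
\E\Big[t(1-t)\frac{\partial G^\alpha}{\partial t}\Big]=\E[(mt-1)G^\alpha],\qquad
\E\Big[\frac{1-t}{m-1}\frac{\partial G^\alpha}{\partial t}\Big]=\E[G^\alpha]-\E_i[G^\alpha].
\]
Multiplying the first equation in \eqref{chain} by $mt$ and taking expectations, we obtain
\[
\frac{\partial u_i}{\partial z_{ia}}=\E[(mt-1)F_a^\alpha]-\E[mtF_a^\alpha]=-q_a,
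\]
which is \eqref{env}. Taking expectations in the second one, $\partial q_b/\partial z_{ia}=-\E_i[F_{ab}^\alpha]$. By \eqref{env}, this is \eqref{hess}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $(q,u)$ be generated by a feasible potential. By Lemma \ref{calc}, the $u_i$ are non-negative measures that add up to the locally bounded function $s\cdot q$. Hence they are locally bounded functions. By (P2) and \eqref{hess}, the Hessian of $u_i$ in $z_i$ is positive semidefinite. It remains to find a version of $(q,u)$ that satisfies the axioms at every profile.

Let $\eta$ be a smooth probability density on $(\R^A)^M$, with compact support contained in $\{h:-\sum_ih_i\in C\}$. Define
\[
(q^\varepsilon,u^\varepsilon)(z)=\int(q,u)(z+\varepsilon h)\,\eta(h)\,dh.
\]
Given a segment in $\Z$, and $\varepsilon$ small enough, all its translates by $\varepsilon h$, with $h$ in the support of $\eta$, lie in $\Z^\circ$. Around that segment, $(q^\varepsilon,u^\varepsilon)$ is smooth, $q^\varepsilon\in\Delta$, $u^\varepsilon\ge0$, and \eqref{bal} holds up to an error $O(\varepsilon)$. Furthermore, $u_i^\varepsilon$ has gradient $-q^\varepsilon$ and a positive semidefinite Hessian in $z_i$. Thus, each inequality required by \textit{strategy-proofness} holds for all small $\varepsilon$.

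For each $z\in\Z$, take the limit of the bounded sequence $(q^{1/n},u^{1/n})(z)$ along one fixed free ultrafilter on $\mathbb N$. The limit satisfies balance and both axioms everywhere, and its probabilities lie in $\Delta$. It equals $(q,u)$ at each Lebesgue point of $(q,u)$, and so it is measurable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $(q,u)$ satisfy both axioms. By \textit{needs lower bound} and \eqref{bal},
\begin{equation}\label{zero}
u_i(x)=0\quad\text{for each }x\in X\text{ and each }i\in M.
\end{equation}

\noindent\textbf{Step 1: Restriction to a ray of surpluses.} Fix $s\in C\setminus\{0\}$. Let $L$ be the affine space of the profiles $z$ such that $s(z)=\tau s$ for some real $\tau=\tau(z)$, and let
\[
\Omega=\{z\in L:\tau<0\}\cup\{z\in L\cap\Z:\tau\ge0\}.
\]
As $X$ is open, $\Omega$ is open in $L$, and $\Omega\cap\{\tau=0\}=X$. As $X$ is convex,
\begin{equation}\label{closed}
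z+we_is\in\Omega\quad\text{for each }z\in\Omega,\ w\ge0\text{ and }i\in M.
\end{equation}
On $\Omega$, define $U_i=u_i$ and $Q=s\cdot q$ where $\tau>0$, and $U_i=Q=0$ elsewhere. By \eqref{bal},
\begin{equation}\label{ray}
\sum_iU_i=\tau Q.
\end{equation}

These functions are locally bounded. They are also measurable on $\Omega$. Indeed, $u_i(x-e_is')$ is measurable in $x$ for almost every $s'\in C$, and it is continuous in $s'$ because $s'$ only affects the report of $i$. Hence it is measurable in $x$ for every $s'\in C$. Thus, $U_i$ is measurable in $x$ and continuous in $\tau$ in the coordinates $z=x-\tau e_is$, and $Q$ is measurable by \eqref{ray}.

Let $D_i$ be the derivative in the direction $-e_is$, so that $D_i\tau=1$. By \textit{strategy-proofness} and \eqref{zero}, $U_i$ is Lipschitz along each line in that direction, also across $\tau=0$, and its derivative there is $Q$ almost everywhere. Therefore, $D_iU_i=Q$ on $\Omega$.

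\medskip\noindent\textbf{Step 2: Solution on the ray.} Let $D=D_1\cdots D_m$, and let $D_{-i}$ be the same product without $D_i$. Applying $D$ to \eqref{ray},
\[
\sum_iD_{-i}Q=\tau\,DQ+\sum_iD_{-i}Q.
\]
Hence $\tau\,DQ=0$. It follows that $DQ=g\otimes\delta(\tau)$ for some distribution $g$ on $X$. We define $F(\cdot,s)=g/m!$.

Consider the distributions $T$ on $\Omega$ that vanish where $\tau<0$. By \eqref{closed}, the operator
\[
(I_iT)(z)=\int_0^\infty T(z+we_is)\,dw
\]
is well defined on them (against a given test function, the integrand vanishes for large $w$), and it is a two-sided inverse of $D_i$. Thus, $U_i=I_iQ=I_iI_1\cdots I_mDQ$. That is,
\[
U_i(z)=\int_{\R^M_+}w_i\,(DQ)(z+ws)\,dw.
\]
The factor $\delta$ restricts this integral to the vectors $w=\tau\alpha$ with $\alpha$ in the unit simplex, a set of volume $\tau^{m-1}/(m-1)!$. In the coordinates $z=x-\tau e_is$, we obtain, for $\tau>0$,
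\begin{equation}\label{slice}
u_i(x-\tau e_is)=m\,\tau^m\,\E\big[\alpha_iF\big(x+\tau(\alpha-e_i)s,s\big)\big].
\end{equation}
Both sides are continuous in $\tau$ once integrated against a test function of $x$. Hence \eqref{slice} holds for every $\tau>0$, as an identity between distributions on the open set $\{x\in X:x-\tau e_is\in\Z\}$. As $\E[\alpha_1]=1/m$, it implies that
\begin{equation}\label{limit}
F(\cdot,s)=\lim_{\tau\downarrow0}F^\tau(\cdot,s),\qquad\text{where }F^\tau(x,s)=\tau^{-m}u_1(x-\tau e_1s).
\end{equation}
If $0\in C$, we set $F(\cdot,0)=0$, and \eqref{limit} holds there too, by \eqref{zero}.

\medskip\noindent\textbf{Step 3: $F$ is a potential.} We now let $s$ vary. By \eqref{limit} and \textit{needs lower bound}, $F(\cdot,s)$ is a non-negative distribution, and so a measure. Property (P1) is immediate from \eqref{limit}.

Let $\rho\ge0$ be a test function on $X$. By \textit{strategy-proofness}, $s\mapsto\int\rho(x)F^\tau(x,s)\,dx$ is convex on any given compact convex subset of $C$, once $\tau$ is small. Its pointwise limit is then convex, which is (P2). Pointwise convergence of convex functions is locally uniform, and so dominated convergence gives $F^\tau\to F$ as distributions on $X\times C$.

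By \eqref{env}, $F^\tau_a(x,s)=\tau^{1-m}q_a(x-\tau e_1s)$. Also by \eqref{env}, $\partial q_b/\partial z_{ia}=\partial q_a/\partial z_{ib}$ for each $i\in M$. Multiplying by $\theta_i$ and adding over $i$, we get $\partial_{\theta,a}F^\tau_b=\partial_{\theta,b}F^\tau_a$. Letting $\tau\downarrow0$ proves (P3).

\medskip\noindent\textbf{Step 4: $F$ generates the mechanism.} Equation \eqref{slice} with $\tau=1$, integrated over $s$, is the formula for $u_i$ in \eqref{rep}. The mechanism satisfies \eqref{env}, and so does the pair generated by $F$, by Lemma \ref{calc}. Hence their probabilities coincide almost everywhere too. In particular, $F$ is feasible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $F$ be any potential that generates $(q,u)$. By \eqref{rep} and (P1), on each relatively compact open subset of $X\times C$, and for small $\tau$, the two quotients in \eqref{rec} are equal to
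\[
m\,\E\big[\alpha_iF(x+\tau(\alpha-e_1)s,s)\big]\quad\text{and}\quad\E\big[F_a(x+\tau(\alpha-e_1)s,s)\big].
\]
These converge to $F$ and $F_a$, respectively.
\end{proof}

By \eqref{rec}, two mechanisms that satisfy the axioms and agree near the break-even profiles agree almost everywhere. Once the group has settled how to treat marginal ventures, it has no freedom left with the profitable ones.

\subsection{All for one}

Suppose now that the hierarchy is given, as in Arribillaga et al.\ (2026). A plan is then an allocation of $R$, and (P3) is vacuous. What remains is a procedure in which an allocation is drawn at random, and all agents give up the venture if one of them is left short.

\begin{theorem}\label{single}
Let $|A|=1$, and let the domain be $\Z^\star$ or the unrestricted one. If a mechanism satisfies needs lower bound and strategy-proofness, there is a unique non-negative measure $\mu$ on $X$, with $\mu(X)\le1$, such that, for almost every $z$,
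\begin{equation}\label{lot}
q(z)=\mu\{x:x\ge z\},\qquad y_i(z)=\int_{\{x\ge z\}}x_i\,\mu(dx).
\end{equation}
Conversely, for each such $\mu$, the mechanism \eqref{lot} satisfies both axioms.
\end{theorem}

\begin{proof}
The mechanism \eqref{lot} is a lottery over proposals, each of which satisfies the axioms. For the first statement, note that $q(z)=0$ and $u(z)=0$ whenever $s(z)<0$, by \eqref{bal} and \textit{needs lower bound}. This agrees with \eqref{lot}. Let $F$ be the potential of the mechanism, and $\mu=m!\,F(\cdot,1)$. By (P1), $F(\cdot,s)=s^m\mu/m!$ for $s>0$. If $s(z)>0$, the plan $z+\alpha s(z)$ is uniform on the set $\{x\in X:x\ge z\}$, whose volume is $s(z)^{m-1}/(m-1)!$. By Fubini's theorem, \eqref{rep} becomes
\[
q(z)=\mu\{x\ge z\},\qquad u_i(z)=\int_{\{x\ge z\}}(x_i-z_i)\,\mu(dx),
\]
almost everywhere, which is \eqref{lot}. The sets $\{x\ge z\}$ exhaust $X$ as $z$ decreases, and so $q\le1$ gives $\mu(X)\le1$. Uniqueness follows from Theorem \ref{main}(iii).
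\end{proof}

The theorem can be restated in terms of allocation rules. Let $\phi(z)$ be an allocation of $R$ for each $z\in\Z^\star$ with $s(z)>0$. Call $\phi$ \textbf{sustainable} if some mechanism satisfying both axioms has $q(z)>0$ and $y(z)=q(z)\phi(z)$ at all those profiles. The sets $\{x\ge z\}$ include arbitrarily small neighborhoods of each plan. Hence $q>0$ amounts to $\mu$ having full support, and we obtain the following.

\begin{corollary}
For each probability measure $\mu$ with full support on $X$, the rule that selects the conditional mean of $\mu$ on $\{x\ge z\}$ is sustainable. Each sustainable rule coincides almost everywhere with one of these.
\end{corollary}

Rank and individual revenues can thus matter, but only through the choice of $\mu$, which is made before needs are known.

\subsection{And one for all}

With several hierarchies, reports can also guide the choice among them. The next axiom allows the group to forgo a profitable venture, but not to run it under an inferior hierarchy or at a loss. Formally, let $S(z)=\max\{0,\max_as_a(z)\}$.

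\bigskip\noindent\textbf{Efficient Organization}: For each $z\in\Z$ and each $a\in A$, if $q_a(z)>0$ then $s_a(z)=S(z)$.\bigskip

The following mechanisms satisfy it. Let $\kappa\ge0$ be such that $\kappa S^{m-1}\le1$ on $\Z$.

\bigskip\noindent\textbf{Egalitarian mechanism with scale $\boldsymbol\kappa$}: At each $z\in\Z$, a hierarchy with the largest surplus is run with probability $\kappa S(z)^{m-1}$. In that event, each agent is paid his need plus $S(z)/m$.\footnote{The probability maximizes expected surplus net of a fictitious power cost. In this sense, the mechanism is a relative of the balanced Groves schemes known for special preferences (e.g., Laffont and Maskin, 1980; Tian, 1996).}

\begin{theorem}\label{equal}
Let $|A|\ge2$. Each egalitarian mechanism satisfies needs lower bound, strategy-proofness and efficient organization. Each mechanism that satisfies these three axioms coincides almost everywhere with an egalitarian mechanism.
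\end{theorem}

\begin{proof}
In an egalitarian mechanism, $u_i=\kappa S^m/m$. This is non-negative and convex in $z_i$, with $-q$ as a subgradient. Thus, the axioms hold.

Conversely, let $F$ be the potential of a mechanism satisfying the axioms. For each $a\in A$, consider the open convex cone
\[
C_a=\{s\in C:s_a>0\text{ and }s_a>s_b\text{ for each }b\ne a\}.
\]
By \textit{efficient organization} and \eqref{rec}, $F_b=0$ on $X\times C_a$ for each $b\ne a$. Hence, on $C_a$, the measure $F(\cdot,s)$ depends only on $s_a$. By (P1), it equals $s_a^m\nu_a$ for some measure $\nu_a$. The vector $\mathbf 1\in C$ is in the closure of each $C_a$, and $F$ is weakly continuous in $s$. Thus, all the $\nu_a$ are equal to $\nu=F(\cdot,\mathbf 1)$.

Let $b\in A$, and choose $a\ne b$. By (P3), on $X\times C_a$,
\[
m\,s_a^{m-1}\,\partial_{\theta,b}\nu=\partial_{\theta,b}F_a=\partial_{\theta,a}F_b=0.
\]
The directions $(\theta,b)$ span the space of plans, and $X$ is connected. Therefore, $\nu$ has a constant density, which we call $\kappa/m$.

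If $C=\R^A$, then all the $F_a$ vanish on the open negative orthant, again by \textit{efficient organization} and \eqref{rec}. So does $F$, by Euler's identity. By continuity, $F=\frac{\kappa}{m}\max\{0,\max_as_a\}^m$ on all of $C$. Substituting in \eqref{rep} gives the egalitarian mechanism with scale $\kappa$, and feasibility gives $\kappa S^{m-1}\le1$.
\end{proof}

On $\Z^\star$, all agents agree that the best scale is the largest one, $\kappa=(\max_aR_a)^{1-m}$. The resulting mechanism remains well defined, and satisfies the three axioms, on the whole Cartesian product of non-negative needs. On the unrestricted domain, $S$ is unbounded and only $\kappa=0$ is possible.

\section{Further insights}

\subsection{When rank earns a premium}

Example 2 shows that one agent may always gain more than another. But the premium there is of order $m+1$ in the surplus, whereas gains are of order $m$. A premium that stays proportional to gains is impossible.

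\begin{proposition}\label{premium}
Suppose that a mechanism satisfies needs lower bound and strategy-proofness, and that $u_i\le\gamma u_j$ on $\Z$ for some $i,j\in M$ and some $\gamma\in[0,1)$. Then $q=0$ almost everywhere.
\end{proposition}

\begin{proof}
The first limit in \eqref{rec} is the same for $i$ and for $j$. Hence $F\le\gamma F$, and so $F=0$. The claim follows from \eqref{rep}.
\end{proof}

This bears on the choice between the geometric and the serial rules. Consider the revenue generated by the lowest-ranked agent in a linear hierarchy, and suppose that he and his superiors all have private needs attached to that activity. A geometric rule divides what is left after needs in the proportions
\[
\big(\lambda,\ \lambda(1-\lambda),\ \dots,\ \lambda(1-\lambda)^{m-2},\ (1-\lambda)^{m-1}\big),
\]
whereas the serial rule divides it equally. The serial proportions are sustainable (take $\mu$ uniform in Theorem \ref{single}), and by Proposition \ref{premium} no other fixed proportions are. Among the geometric ones, only $m=2$ and $\lambda=\frac12$ qualify, which is the \textit{folk solution} of Arribillaga et al.\ (2026). If each agent's activity has its own needs and its own separate mechanism, the same argument applies at every rank and selects the serial shares throughout.

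\subsection{When the surplus is small or concentrated}

The egalitarian mechanism often cancels ventures with a small surplus. The first part of the next result shows that, in the worst case, this cannot be avoided. The second part shows what would be lost by considering only lotteries over proposals.

\begin{proposition}\label{loss}
Consider $\Z^\star$, with $R_a=1$ for each $a\in A$.
\begin{enumerate}[(i)]
\item For each mechanism that satisfies needs lower bound and strategy-proofness, and each $\sigma\in(0,1)$, there is a profile with $S(z)=\sigma$ at which the venture is run with probability at most $\left(\frac{\sigma}{1-\sigma}\right)^{m-1}$.
\item For each lottery over proposals, and each $\varepsilon\in(0,\frac12)$, there is a non-empty open set of profiles on which its total gain is at most $\frac1{|A|}+\varepsilon$, while that of the egalitarian mechanism with scale $1$ is at least $(1-\varepsilon)^m$.
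\end{enumerate}
\end{proposition}

\begin{proof}[Proof of (i)]
Restrict the mechanism to the profiles with $z_i=\zeta_i\mathbf 1$ for each $i$, and let $Q(\zeta)=\sum_aq_a(z)$. Then $(Q,u)$ satisfies balance and both axioms for a single hierarchy. By \textit{strategy-proofness}, $Q$ is non-increasing in each $\zeta_i$. By \eqref{zero}, $u_i(\zeta)=\int_0^{1-\sum_j\zeta_j}Q(\zeta+we_i)\,dw$, which is also non-increasing in each coordinate. Hence $(Q,u)$ is measurable, and Theorem \ref{single} provides a measure $\mu$.

Approaching $\zeta$ from below through points where \eqref{lot} holds, we get $Q(\zeta)\le\mu\{x\ge\zeta\}$ at every $\zeta$. Now draw $\zeta$ uniformly among the positive vectors that add up to $1-\sigma$. For each allocation $x$, the event $\zeta\le x$ confines $x-\zeta$ to the non-negative vectors that add up to $\sigma$. Its probability is thus at most $(\sigma/(1-\sigma))^{m-1}$. As $\mu$ has mass at most one, the mean of $Q(\zeta)$ obeys the same bound.
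\end{proof}

\begin{proof}[Proof of (ii)]
For some $a\in A$, the mean of $\ell_a$ over the proposals is at most $1/|A|$. Then $q_a\le1/|A|$ at every profile. Consider the profiles with $s_a>1-\varepsilon$ and $0<s_b<\varepsilon$ for each $b\ne a$. There, $s\cdot q\le1/|A|+\varepsilon$, whereas the total gain of the egalitarian mechanism is $S^m\ge(1-\varepsilon)^m$.
\end{proof}

The egalitarian mechanism with scale $1$ runs with probability $\sigma^{m-1}$ whenever $S(z)=\sigma$. By (i), this guarantee is optimal up to a factor that tends to one as $\sigma\to0$. By (ii), the mechanism is not a lottery over proposals when $|A|\ge2$, even up to null sets. If all the linear orders of the agents are candidates, the ratio in (ii) approaches $m!$.

\subsection{When there are two agents}

Let $m=2$ and $C=\R^A$, and identify a plan with $x_1$. If we write $c=z_1$ and $v=R-z_2$, the domain consists of all pairs $(c,v)\in X\times X$, and $s=v-c$. We can then view agent 1 as a seller with costs $c$, and agent 2 as a buyer with values $v$, for the goods in $A$. The proof of Theorem \ref{main} uses no property of $\Delta$ other than being compact and convex. We may thus replace it by the cube, which extends the result of Hagerty and Rogerson (1987) to several goods.

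\begin{corollary}
Let a risk-neutral seller and buyer have additive costs and values in the same open convex set $X\subseteq\R^A$. Up to null sets, the trade probabilities of the measurable mechanisms that are strategy-proof, balanced and individually rational (in expectation over the mechanism's lottery) are exactly the functions with values in $[0,1]^A$ of the form
\[
q(c,v)=\int_0^1\nabla_sF\big(c+t(v-c),\,v-c\big)\,dt,
\]
where $F$ is a potential with $m=2$. The seller's gain is $2\int_0^1t\,F(c+t(v-c),v-c)\,dt$.
\end{corollary}

Here (P3) says that the matrix $\partial^2F/\partial x_a\partial s_b$ is symmetric. For an integrand that is homogeneous of degree one, this is the condition of Hamel (1903) for straight lines to be extremals, which is at the origin of the work on Hilbert's fourth problem. Our potentials solve the same equations in degree two. A proposal is accepted when the hyperplane of the types indifferent to it separates $c$ from $v$ in the right direction. Lotteries over proposals are therefore the analogue of the metrics that Busemann (1976) builds from measures on hyperplanes (see also Pogorelov, 1979).

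Finally, our argument relies on each agent being able to move his report in the direction of the whole vector of surpluses. That fails if some hierarchies leave agents out, or if an agent's need depends only on his own rank. We do not know the full family of mechanisms on those domains.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arribillaga, R.P., Moreno-Ternero, J.D., Neme, P. (2026). Sharing the proceeds from a hierarchical venture when agents have needs. arXiv:2604.18108.

Barber\`a, S., Jackson, M.O. (1995). Strategy-proof exchange. \textit{Econometrica} 63, 51--87.

Bergemann, D., Cai, Y., Wang, K., Wu, J., Xu, R. (2026). Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

Busemann, H. (1976). Problem IV: Desarguesian spaces. \textit{Proceedings of Symposia in Pure Mathematics} 28, 131--141.

\v{C}opi\v{c}, J., Ponsat\'{\i}, C. (2016). Optimal robust bilateral trade: Risk neutrality. \textit{Journal of Economic Theory} 163, 276--287.

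Deng, Y., Mao, J., Sivan, B., Wang, K. (2022). Approximately efficient bilateral trade. \textit{Proceedings of STOC 2022}. arXiv:2111.03611.

Gerstgrasser, M., Goldberg, P.W., de Keijzer, B., Lazos, P., Skopalik, A. (2019). Multi-unit bilateral trade. \textit{Proceedings of AAAI 2019}.

Hagerty, K.M., Rogerson, W.P. (1987). Robust trading mechanisms. \textit{Journal of Economic Theory} 42, 94--107.

Hamel, G. (1903). \"Uber die Geometrieen, in denen die Geraden die K\"urzesten sind. \textit{Mathematische Annalen} 57, 231--264.

H\"ormander, L. (1990). \textit{The Analysis of Linear Partial Differential Operators I}, 2nd edition. Springer.

Hougaard, J.L., Moreno-Ternero, J.D., Tvede, M., \O sterdal, L.P. (2017). Sharing the proceeds from a hierarchical venture. \textit{Games and Economic Behavior} 102, 98--110.

Kuzmics, C., Steg, J.-H. (2017). On public good provision mechanisms with dominant strategies and balanced budget. \textit{Journal of Economic Theory} 170, 56--69.

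Laffont, J.-J., Maskin, E. (1980). A differential approach to dominant strategy mechanisms. \textit{Econometrica} 48, 1507--1520.

Liu, Z., Qin, Y., Ren, Z., Wang, Z. (2026). Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849.

Myerson, R.B., Satterthwaite, M.A. (1983). Efficient mechanisms for bilateral trading. \textit{Journal of Economic Theory} 29, 265--281.

Nath, S., Sandholm, T. (2019). Efficiency and budget balance in general quasi-linear domains. \textit{Games and Economic Behavior} 113, 673--693.

Pogorelov, A.V. (1979). \textit{Hilbert's Fourth Problem}. Winston and Wiley.

Roberts, K. (1979). The characterization of implementable choice rules. In J.-J. Laffont (ed.), \textit{Aggregation and Revelation of Preferences}. North-Holland.

Tian, G. (1996). On the existence of optimal truth-dominant mechanisms. \textit{Economics Letters} 53, 17--24.

\endgroup
\end{document}
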